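# Soft Dynamic Programming with Linear Values: Efficient Learning from Realizability Alone

Claude

*Autonomous unpublished manuscript*

If the optimal action values of a control task are linear in $d$ known features, and nothing else is assumed, learning a good policy can take exponentially many trials. I show that this obstacle disappears when the max in the Bellman equation is replaced by Singh's generalized mean of any fixed order $p\ge1$. If the soft action values are linear, a form of Q-learning earns the soft optimal value to within $\epsilon$ after $\tilde O_p\big(d^{\lceil p/2\rceil}/((1-\gamma)\epsilon^2)\big)$ trials, in polynomial time. The transitions are arbitrary, no simulator is needed, and the number of trials does not depend on the numbers of states and actions. The algorithm explores by using the derivatives of the generalized mean as action probabilities. Its sensitivity to approximation error is independent of $d$, and it tolerates non-stationary systems. I also prove that $\Omega_p(d^{p/2})$ transitions can be necessary for every $p>1$, so the exponent is correct up to an additive constant.

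## 1 Introduction

Large control tasks are solved by combining dynamic programming (DP) with a function approximator. The most basic requirement on the approximator is *realizability*: it should be able to represent the solution. For classical DP this is not enough, even in the linear case. Learning can need exponentially many samples [13, 16], and in settings where few samples suffice it can be computationally intractable [9]. Efficient algorithms therefore make further assumptions about the dynamics, or about the learner's access to them.

Singh [11], following Rivest [10], replaced the max in the DP backup by a generalized mean. He proved convergence for tabulated values and left three suggestions unproved:

- Soft backups should combine well with function approximation.
- Their derivatives might be used to direct exploration.
- Their solutions should be useful when the system, or the set of available actions, changes over time.

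In this paper I prove a theorem that gives a precise form to all three. Its main consequence is that *for soft DP of any fixed order, linear realizability alone suffices for efficient learning*.

## 2 Soft Dynamic Programming

A Markovian decision task (MDT) has a countable state set $S$ and a finite nonempty action set $A(x)$ in each state $x$. Action $a$ in state $x$ produces a random payoff with mean $r(x,a)$, and next state $y$ with probability $P_{xy}(a)$. All payoffs lie in $[0,1]$. The discount factor is $0<\gamma<1$, and $H=1/(1-\gamma)$.

For real $p\ge1$ and a non-negative vector $f$ of length $n$, write $M_p(f)=[\frac1n\sum_a f_a^p]^{1/p}$. The soft values are the unique bounded non-negative solution of

$$Q_p^*(x,a)=r(x,a)+\gamma\sum_{y}P_{xy}(a)V_p^*(y),\qquad V_p^*(x)=M_p\big(Q_p^*(x,\cdot)\big).\tag{1}$$

Singh's contraction argument gives existence and uniqueness. For finite tasks he also shows that $V_p^*$ increases to the classical optimal value $V^*$ as $p\to\infty$.

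The learner does not know $r$ or $P$. It sees feature vectors for the actions of each state it visits. Earlier positive results for linear values assume deterministic systems [17], linear transition models [8], or a function class closed under the Bellman backup [1, 18]. TensorPlan [15] linearizes the hard Bellman equation by a tensor product. It needs a simulator, its exponent grows with the number of actions, and it bounds queries rather than time. When linearity is only approximate, further exponential lower bounds apply [5].

The closest earlier work concerns the exponential (entropy-regularized) backup. Foster, Mhammedi and Rohatgi [6] learn efficiently in finite-horizon tasks with linear regularized values, provided the learner can reset the system to states it has visited. Van der Laan and Kallus [12] analyze soft fitted Q-iteration without closure, by reweighting a given data distribution. The algorithm below gathers its own data and needs no resets to visited states. To my knowledge it is the first polynomial-time method for stochastic control from trajectories under linear realizability alone.

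### 2.1 Facts about Generalized Means and Their Derivatives

For a strictly positive vector $u$ of length $n$, let

$$w_a(u)=\frac{\partial M_p(u)}{\partial u_a}=\frac1n\left[\frac{u_a}{M_p(u)}\right]^{p-1}.$$

Fix $q\ge\max\{p,2\}$ and put $\kappa=1-1/q$. For scalars $f\ge0$ and $u>0$ define

$$G(f,u)=\frac{f^q}{q\,u^{q-1}}+\kappa u .$$

The following are consequences of classical inequalities [7]. Fact 1 appears in [11], and the others are proved in the Appendix. In Facts 2 and 4, $f\ge0$ and $u>0$ are vectors.

**Fact 1.** (Non-expansion) $M_p$ is monotone and positively homogeneous, and $|M_p(f)-M_p(f')|\le\|f-f'\|_\infty$.

**Fact 2.** (Derivatives as Probabilities) $\sum_a w_a(u)f_a\le M_p(f)$, with equality if $f$ is proportional to $u$. In particular $\sum_a w_a(u)\le1$.

**Fact 3.** (Tangents) For scalars $f\ge0$, $u>0$ and every $\sigma\ge0$,
$$G(f,u)\ge\sigma^{q-1}f+\kappa(1-\sigma^q)u,$$
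with equality at $\sigma=f/u$. In particular $G(f,u)\ge f$ and $G(u,u)=u$.

**Fact 4.** (Averaging) $G\big(M_p(f),M_p(u)\big)\le\sum_a w_a(u)\,G(f_a,u_a)$.

## 3 A New Soft Q-learning Algorithm

The algorithm is given vectors $\psi(x,a)\in\Re^D$ with $0<\|\psi(x,a)\|\le1$, where $\|\cdot\|$ is the Euclidean norm. For linear values these will be monomials in the features. Its parameters are a step size $0<\alpha\le1/12$, a constant payoff shift $0<b\le1$, and a scale $B_0\ge1$.

It stores one symmetric $D\times D$ matrix $\Lambda$, initially $B_0^{-q}I$. The *estimates at $x$* are

$$u_a=\min\Big\{1,\ \big[\psi(x,a)^\top\Lambda^{-1}\psi(x,a)\big]^{1/q}\Big\},\qquad a\in A(x).\tag{2}$$

A *trial* begins at a start state $x$ by computing the estimates $u$ there. It then proceeds as follows.

1. Choose action $a$ with probability $w_a(u)$. With the remaining probability, end the trial.
2. Put $\psi=\psi(x,a)$ and $z=\psi^\top\Lambda^{-1}\psi$. If $z>1$, add $(1-1/z)\psi\psi^\top$ to $\Lambda$.
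3. Execute $a$. Observe the payoff $r$ and next state $y$, and compute the estimates $u'$ at $y$.
4. Update
$$\delta=r+b+\gamma M_p(u')-u_a,\qquad \Lambda\leftarrow\Lambda-\alpha\,\delta\,\frac{\psi\psi^\top}{u_a^q}.\tag{3}$$
5. With probability $\gamma$, replace $(x,u)$ by $(y,u')$ and return to Step 1. Otherwise end the trial.

The vectors $u$ and $u'$ are not recomputed when $\Lambda$ changes. The matrix is kept from one trial to the next. The *payoff of a trial* is the undiscounted sum of its payoffs $r$, without the shift. Step 5 supplies the discounting.

The quantity $\delta$ is the temporal-difference error of Singh's soft version of Q-learning [11, 14], apart from the shift. Both changes to $\Lambda$ have rank one. By maintaining $\Lambda^{-1}$, a step can therefore be done in $O(D^2)$ real operations per available action, counting a power as one operation. Matrix updates of this type, and the log-determinant potential used below, are familiar from metric learning [3].

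### 3.1 Regret Results

The first theorem does not require a stationary or Markovian system. The law of $(r,y)$ and the start states may depend on the entire past.

**Definition.** A function $Q$ with $0\le Q(x,a)\le1$, together with $V(x)=M_p(Q(x,\cdot))$, is a *subsolution* if:

(i) $Q(x,a)^q=\psi(x,a)^\top C\,\psi(x,a)$ for a fixed positive semidefinite matrix $C$ with $\operatorname{tr}C\le B_0^q$;

(ii) whenever $a$ is executed in $x$, $\ Q(x,a)\le b+E[\,r+\gamma V(y)\mid\text{past},a\,]$.

The algorithm does not know $Q$. Fix a subsolution and a number $K$ of trials. Number the executed actions $t=1,\dots,T$ across all trials. For the $t$-th action let $\delta_t$ be the error in Equation 3, and let

$$\rho_t=\big[Q(x,a)/u_a\big]^q .$$

The proof has two parts. The updates keep $\sum_t(\rho_t-1)\delta_t$ small, and this same sum bounds the payoff lost relative to $V$.

**Proposition 1.** The following hold on every run.

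(a) (Boundedness) At all times $0\prec\Lambda\preceq(B_0^{-q}+2Tb^{-q})I$.

(b) (Small Correlation)
$$\sum_{t=1}^T(\rho_t-1)\delta_t\le\frac{1+D\ln\big(1+2T(B_0/b)^q\big)}{\alpha}+72\alpha T .$$

*Proof:* When Step 2 changes $\Lambda$, it multiplies $\det\Lambda$ by $z$. By the Sherman–Morrison formula it also changes $\psi^\top\Lambda^{-1}\psi$ from $z$ to $1$. So on entering Step 4 this quadratic form equals $\bar z=\min\{1,z\}$.

Put $\chi=\bar z/u_a^q$ and $\beta=\alpha\delta\chi$. Step 4 produces $\Lambda'=\Lambda-\beta\psi\psi^\top/\bar z$. If $\Lambda\succ0$, then $\psi\psi^\top/\bar z\preceq\Lambda$, and so

$$(1-|\beta|)\Lambda\preceq\Lambda'\preceq(1+|\beta|)\Lambda,\qquad\det\Lambda'=(1-\beta)\det\Lambda.\tag{4}$$

I claim that at every step $\Lambda\succ0$ and

$$|\chi-1|\le12\alpha,\qquad|\beta|\le6\alpha\le\tfrac12.\tag{5}$$

Suppose this holds at all earlier steps. Let $z_0$ be the value of $\psi^\top\Lambda^{-1}\psi$ when $u$ was computed, so that $u_a^q=\min\{1,z_0\}$. Between that moment and Step 2, the only change to $\Lambda$ is at most one execution of Step 4. By Equation 4, $z/z_0$ lies in the interval $[(1+6\alpha)^{-1},(1-6\alpha)^{-1}]$. Hence so does $\chi=\min\{1,z\}/\min\{1,z_0\}$. This gives $|\chi-1|\le12\alpha$ and $\chi\le2$. Since $-1\le\delta\le3$, it follows that $|\beta|\le6\alpha$. Equation 4 then gives $\Lambda'\succ0$, which proves the claim.

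Step 2 adds at most $I$ to $\Lambda$. Step 4 increases $\Lambda$ only if $\delta<0$. In that case $u_a>b$ and $|\delta|\le1$, so it adds at most $b^{-q}I$. This proves (a).

For (b), let $\Phi=\operatorname{tr}(C\Lambda)-\ln\det\Lambda$. When Step 2 acts, it changes $\Phi$ by
$$(1-1/z)\,Q(x,a)^q-\ln z\le 1-1/z-\ln z\le0 .$$
Step 4 changes $\Phi$ by $-\alpha\delta_t\rho_t-\ln(1-\beta)$. By Equation 5,
$$-\ln(1-\beta)\le\beta+\beta^2\le\alpha\delta_t+36\alpha^2+36\alpha^2 .$$
Summing over all steps,
$$\alpha\sum_t(\rho_t-1)\delta_t\le\Phi_{\rm initial}-\Phi_{\rm final}+72\alpha^2T .$$
The trace term of $\Phi$ is initially at most $1$ and is always non-negative. By (a), $\ln\det\Lambda$ grows by at most $D\ln(1+2T(B_0/b)^q)$. This proves (b). ∎

**Proposition 2.** (One Step) Conditionally on the past and on the choice of $a$ in Step 1,
$$G\big(Q(x,a),u_a\big)\le E\Big[\,r+b+\gamma\,G\big(V(y),M_p(u')\big)+\kappa(\rho_t-1)\delta_t\Big].$$

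*Proof:* Let $\sigma=Q(x,a)/u_a$, so that $\sigma^q=\rho_t$. Apply Fact 3 three times with this $\sigma$:

$$\begin{aligned}
r+b&\ge\sigma^{q-1}(r+b)+\kappa(1-\rho_t)(r+b),\\
G\big(V(y),M_p(u')\big)&\ge\sigma^{q-1}V(y)+\kappa(1-\rho_t)M_p(u'),\\
G\big(Q(x,a),u_a\big)&=\sigma^{q-1}Q(x,a)+\kappa(1-\rho_t)u_a .
\end{aligned}$$

Add $\gamma$ times the second line to the first, and subtract the third. The right side becomes
$$\sigma^{q-1}\big[r+b+\gamma V(y)-Q(x,a)\big]+\kappa(1-\rho_t)\delta_t .$$
The number $\sigma$ is determined before the transition. By (ii), the first term therefore has non-negative conditional expectation. Rearranging gives the result. ∎

**Theorem 1:** Run $K$ trials with
$$L=1+D\ln\big(1+2KH(B_0/b)^q\big),\qquad\alpha=\min\Big\{\tfrac1{12},\sqrt{L/(72KH)}\Big\}.$$
Let $x_k$ and $R_k$ be the start state and payoff of trial $k$. Then for every subsolution,
$$E\sum_{k=1}^K\big[V(x_k)-R_k\big]\le17\sqrt{LHK}+bHK .$$

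*Proof:* If $KH<2L$, the right side exceeds $K$ and there is nothing to prove. Otherwise $\alpha=\sqrt{L/(72KH)}$. By Step 5, $T$ is stochastically dominated by a sum of $K$ geometric variables of mean $H$. Hence $ET\le KH$ and $ET^2<\infty$.

Consider one trial, and index its visits to Step 1 by $h=0,1,\dots$. At visit $h$ let $X_h=G(V(x),M_p(u))$. Let $Y_h=r+b+\kappa(\rho_t-1)\delta_t$ for the action executed at that visit. Set $X_h=0$ if there is no such visit, and $Y_h=0$ if there is no such action. Fact 4, Proposition 2 and the rule in Step 5 give, at every visit,

$$X_h\le\sum_a w_a(u)\,G\big(Q(x,a),u_a\big)\le E[\,Y_h+X_{h+1}\mid\text{past}\,].\tag{6}$$

Also $X_0\ge V(x_k)$ by Fact 3. Therefore, for every $m$,
$$E\,V(x_k)\le E\sum_{h<m}Y_h+EX_m .$$

By (i) and Proposition 1(a), every ratio $[Q(x,a)/u_a]^q$ arising in the run is at most $1+2T(B_0/b)^q$. So $X_m$ and $\sum_h|Y_h|$ are bounded by a constant times $(1+T)^2$, which is integrable. Almost surely $X_m=0$ for all large $m$. Dominated convergence now gives $E\,V(x_k)\le E\sum_hY_h$.

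Sum over the trials. Proposition 1(b) and the concavity of the logarithm give
$$E\sum_k\big[V(x_k)-R_k\big]\le b\,ET+\kappa\,E\sum_t(\rho_t-1)\delta_t\le bHK+\frac L\alpha+72\alpha HK .$$
The last two terms sum to $2\sqrt{72LHK}\le17\sqrt{LHK}$. ∎

I now return to a fixed MDT, with known features $\phi(x,a)\in\Re^d$ satisfying $\|\phi(x,a)\|\le1$.

**Assumption 1.** $Q_p^*\le1$. This fixes the units, and it can always be arranged by multiplying the payoffs by $1-\gamma$.

**Assumption 2.** (Realizability) For known $B\ge1$ and $\eta\ge0$, there is an unknown $\theta$ with $\|\theta\|\le B$ and $|Q_p^*(x,a)-\theta\cdot\phi(x,a)|\le\eta$ for all $x,a$.

Put
$$m=\lceil p/2\rceil,\qquad q=2m,\qquad D=\binom{d+m}{m}.$$
For $v\in\Re^{d+1}$, let $v^{[m]}\in\Re^D$ list the monomials of degree $m$ in $v$, each multiplied by the square root of its multinomial coefficient. Then $v^{[m]}\cdot v'^{[m]}=(v\cdot v')^m$. Take
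$$\psi(x,a)=\big[(\phi(x,a),1)/\sqrt2\,\big]^{[m]},\qquad B_0=\sqrt2B .$$
The fact that even powers are polynomials is also used by Daskalakis, Farina and Zhang [2], to compute fixed points of $l_p$ contractions.

**Theorem 2:** Let $p\ge1$ be real, let Assumptions 1 and 2 hold, and let $\epsilon>0$ satisfy $\epsilon+4H\eta\le1$. Run the algorithm with $b=2\eta+\epsilon/(2H)$ and the step size of Theorem 1. There is an absolute constant $c$ such that, for any start states,
$$K\ge\frac{c\,pDH}{\epsilon^2}\ln\frac{pDHB}{\epsilon}\quad\Longrightarrow\quad\frac1K\,E\sum_{k=1}^K\big[V_p^*(x_k)-R_k\big]\le\epsilon+4H\eta .$$

*Proof:* Let $g=|\theta\cdot\phi|$. Since $Q_p^*\ge0$, we have $|g-Q_p^*|\le\eta$. By Equation 1 and Fact 1,
$$g(x,a)\le2\eta+r(x,a)+\gamma\sum_yP_{xy}(a)\,M_p\big(g(y,\cdot)\big).\tag{7}$$

Put $Q=g/(1+\eta)$, so that $0\le Q\le1$. Divide Equation 7 by $1+\eta$. Since $M_p$ is homogeneous, $r\ge0$ and $b\ge2\eta$, this gives (ii). Condition (i) holds with
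$$C=v^{[m]}(v^{[m]})^\top,\qquad v=\sqrt2\,(\theta,0)/(1+\eta).$$
So $Q$ is a subsolution. Its value satisfies $V\ge(V_p^*-\eta)/(1+\eta)\ge V_p^*-2\eta$.

By Theorem 1, the average shortfall is at most
$$2\eta+bH+17\sqrt{LH/K}\le4H\eta+\epsilon/2+17\sqrt{LH/K}.$$
Finally $L\le1+D\ln(3KH)+3pD\ln(3BH/\epsilon)$. For the stated $K$ and a large enough $c$, the last term is therefore at most $\epsilon/2$. ∎

For $p\le2$ the number of trials is nearly linear in $d$. For every $p$, the error $\eta$ is multiplied by $4H$ and by no function of $d$.

**Corollary 2(a):** (Networks) Theorem 2 remains true if, in Assumption 2, $\theta\cdot\phi$ is replaced by a pooling network of any width,
$$g=\Big[\sum_j(\theta_j\cdot\phi+c_j)^q\Big]^{1/q},\qquad\sum_j\|(\theta_j,c_j)\|^q\le B^q .$$

*Proof:* Repeat the proof with $C=\sum_jv_j^{[m]}(v_j^{[m]})^\top$, where $v_j=\sqrt2\,(\theta_j,c_j)/(1+\eta)$. ∎

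**Corollary 2(b):** (Robustness) Suppose that at each step an adversary, who sees the past and the action, picks the law of $(r,y)$ from a set $\mathcal U(x,a)$ unknown to the learner. Define $Q_p^*$ by Equation 1, with an infimum over $\mathcal U(x,a)$ on the right. If Assumptions 1 and 2 hold for this $Q_p^*$, so does the conclusion of Theorem 2.

*Proof:* The modified backup is still a contraction, so $Q_p^*$ is well defined. Equation 7 holds for every law in $\mathcal U(x,a)$, and Theorem 1 allows the law to depend on the past. ∎

The set of available actions can be made part of the state. Corollary 2(b) therefore covers actions that appear and disappear, as well as changing dynamics.

### 3.2 How good are the learned policies?

Theorem 2 bounds an average. In a fixed MDT, lucky trials cannot hide bad ones, because no trial can exceed $V_p^*$ in expectation.

Let $J_k$ be the expectation of $R_k$ given everything up to the start of trial $k$, including $x_k$. Let $\pi_k$ be the history-dependent policy that begins with the matrix held at that time and runs the algorithm without ever ending the trial. It chooses $a$ with probability $w_a(u)/\sum_{a'}w_{a'}(u)$.

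**Proposition 3.** In a fixed MDT, $J_k\le V_p^*(x_k)$. The ordinary discounted return of $\pi_k$ from $x_k$ is at least $J_k$.

*Proof:* Telescoping Equation 1 along the trial gives
$$V_p^*(x_k)-J_k=E\sum\Big[M_p\big(Q_p^*(x,\cdot)\big)-\sum_aw_a(u)Q_p^*(x,a)\Big],$$
where the outer sum is over visits to Step 1 and the expectation is conditional as in $J_k$. Every term is non-negative by Fact 2.

A trial can be generated by running $\pi_k$ and cutting the run short at a random time. Given the run, the action at time $h$ survives the cut with probability at most $\gamma^h$. Payoffs are non-negative, so the second claim follows. ∎

**Theorem 3:** In the setting of Theorem 2, start every trial at $x_0$ and draw $k$ uniformly from $1,\dots,K$. The discounted return of $\pi_k$ from $x_0$ has expectation at least $V_p^*(x_0)-(\epsilon+4H\eta)$. With probability at least $3/4$, it is at least $V_p^*(x_0)-4(\epsilon+4H\eta)$.

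*Proof:* The variable $V_p^*(x_0)-J_k$ is non-negative by Proposition 3, and has mean at most $\epsilon+4H\eta$ by Theorem 2. Apply Markov's inequality and the second part of Proposition 3. ∎

### 3.3 Can the exponent be improved?

For the lower bound, give the learner a simulator that samples a transition from any state-action pair. Say that the learner *solves* a family of tasks if, on each one, it outputs with probability at least $1/2$ a policy whose discounted return from $x_0$ is at least $V_p^*(x_0)/2$. The policy may depend on history.

Two more facts are needed, and both are proved in the Appendix. The first is a standard polynomial construction [4].

**Fact 5.** (Nearly Orthogonal Vectors) Let $s\ge4p$ be prime, and put $d=s^2+1$ and $\mu=p/s$. There are at least $s^p$ unit vectors $e_j\in\Re^d$ with $\mu\le e_j\cdot e_k\le2\mu$ for all $j\ne k$.

**Fact 6.** (Search) Suppose $N$ tasks have the same features, and task $k$ differs from a common null task only on a set $E_k$ of state-action pairs. Suppose the sets $E_k$ are disjoint, and the returns of any one policy from $x_0$ in the $N$ tasks sum to at most $1$. Consider a learner that samples at most $n$ transitions. On some task, its probability of producing a policy with return at least $v>0$ is at most $(n+1/v)/N$.

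**Theorem 4:** Fix $p>1$, and let $s,d,\mu$ be as in Fact 5.

(a) There is a family of tasks with $\gamma=1/2$ and $V_p^*(x_0)=\mu$, satisfying Assumptions 1 and 2 with $B=1$ and $\eta=0$, that cannot be solved with fewer than
$$\tfrac12\big\lfloor(s/(4p))^p\big\rfloor-2s/p=\Omega_p(d^{p/2})$$
transitions.

(b) For large $s$, there is a family of deterministic tasks with two actions per state that requires $\Omega_p(d^{p/2}/\ln^{3p}d)$ transitions. It satisfies Assumptions 1 and 2 with $H,B=O_p(\ln d)$, $\ V_p^*(x_0)\ge d^{-1/2}$ and $H\eta=o(V_p^*(x_0))$.

Part (a) adapts the hidden-action tasks of [13, 16]. The new step is to choose coefficients that make the generalized mean exactly linear. Part (b) adapts the tree of [5].

*Proof of (a):* Take $N=\lfloor(4\mu)^{-p}\rfloor$ of the vectors in Fact 5, and write $c_{jk}=e_j\cdot e_k$. For $0\le i\le N$ and $1\le k\le N$, let $\tau_{ik}=c_{ik}$ if $i\notin\{0,k\}$, and $\tau_{ik}=\mu$ otherwise.

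Fix $i$ and consider the map on $\Re^N$ given by
$$z_k\ \mapsto\ \tau_{ik}^p-\sum_{j\ne k}c_{jk}^p\,z_j .$$
It sends the box $[0,(2\mu)^p]^N$ into itself, because $N(2\mu)^{2p}\le\mu^p\le\tau_{ik}^p\le(2\mu)^p$. It is a max-norm contraction, because $N(2\mu)^p\le2^{-p}$. Let $z$ be its fixed point and put $g_{ij}=(Nz_j)^{1/p}$. Then $0\le g_{ij}\le1/2$ and

$$\Big[\frac1N\sum_{j=1}^N(g_{ij}c_{jk})^p\Big]^{1/p}=\tau_{ik}\qquad\text{for every }k.\tag{8}$$

All the tasks have states $0,\dots,N$, start state $x_0=0$, actions $1,\dots,N$, and features $\phi(i,j)=g_{ij}e_j$. They also have an absorbing state $\bot$ with zero payoffs and zero features. In state $i$ of task $k$:

- Action $j\ne k$ pays $0$. It leads to state $j$ with probability $2g_{ij}$, and otherwise to $\bot$.
- Action $k$ pays $g_{ik}$ and leads to $\bot$.

Let $Q(i,j)=e_k\cdot\phi(i,j)=g_{ij}c_{jk}$. By Equation 8, its generalized mean in state $i$ is $\tau_{ik}$. For $j\ne k$, the backed-up value in Equation 1 is $\frac12\cdot2g_{ij}\tau_{jk}=Q(i,j)$. For $j=k$ it is $g_{ik}=Q(i,k)$. Hence $Q=Q_p^*$, both assumptions hold, and $V_p^*(0)=\mu$.

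In the null task every action follows the first rule. Let $E_k=\{(i,k):0\le i\le N\}$. Task $k$ agrees with the null task until $E_k$ is first used. It then pays at most $1/2$, and pays nothing afterwards. So the return of any policy in task $k$ is at most
$$\tfrac12\sum_{h\ge0}2^{-h}\Pr{}_{\rm null}(\text{the action at time }h\text{ is }k).$$
These bounds sum over $k$ to $1$. Fact 6 with $v=\mu/2$ gives $n\ge N/2-2/\mu$. ∎

*Proof of (b):* Let $\ell=\lfloor p\log_2(s/\ln^3s)\rfloor$ and $\gamma=1-1/(2\ell)$. The states form a binary tree of depth $\ell$ with root $x_0$, and the actions follow its edges. The leaves are absorbing, with zero payoffs and features. Task $k$ pays $1$ on the edge into leaf $k$ and $0$ elsewhere. Thus $Q_p^*\le1$, it vanishes off the path to leaf $k$, and
$$V_p^*(x_0)=\gamma^{\ell-1}2^{-\ell/p}\ge\tfrac12\,2^{-\ell/p}\ge\frac{\ln^3s}{2s}.$$

There are fewer than $2^{\ell+1}\le s^p$ edges, so each can be given its own vector from Fact 5 as its feature. Let $\theta$ be the sum of $Q_p^*(x,a)\phi(x,a)$ over the $\ell$ edges of the path. Assumption 2 then holds with $B=\ell$ and $\eta=2\ell\mu$. Hence $H\eta=4\ell^2p/s=o(V_p^*(x_0))$.

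The return of a policy in task $k$ is at most its probability of reaching leaf $k$, and these probabilities sum to $1$. Apply Fact 6, taking the tree without payoffs as the null task. This gives $n\ge2^{\ell-1}-4\cdot2^{\ell/p}$, which has the stated order. ∎

By Theorem 3, the algorithm solves the family in (a) with $O_p(d^{\lceil p/2\rceil+1}\ln d)$ transitions. (Stopping it after $4KH$ transitions costs at most $1/4$ in probability.) At accuracy of order $d^{-1/2}$, the worst-case exponent of $d$ therefore lies between $p/2$ and $\lceil p/2\rceil+1$.

## 4 Discussion

Most analyses of approximate DP try to make the Bellman error small, and they need closure assumptions to do so. The proof above never shows that $\delta_t$ is small. It needs only a bound on the correlation between $\delta_t$ and $\rho_t-1$. The ratio $\rho_t$ is unknown, but it is linear in $C$, so a single matrix update controls this correlation for all subsolutions at once. Softness enters through Fact 4, which requires $q\ge p$. The max satisfies this inequality for no finite $q$.

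The algorithm uses no confidence sets, yet its exploration is directed. Consider a chain in which $\ell$ consecutive binary choices must all be correct to earn a unit payoff, with $H=2\ell$. Uniformly random actions find the payoff about once in $2^\ell$ trials. With indicator vectors for $\psi$, Theorem 1 gives half of the soft value after $\mathrm{poly}(\ell,p)\,4^{\ell/p}$ trials.

The guarantee is relative to $V_p^*$, which can be far below $V^*$ when good actions are rare. If no state has more than $n$ actions, then $M_p(f)\ge n^{-1/p}\max_af_a$. Hence $V_p^*$ is at least $n^{-1/p}$ times the classical optimal value for discount factor $\gamma n^{-1/p}$. Raising $p$ improves this benchmark, and Theorems 2 and 4 measure the cost. Taking $p$ of order $\sqrt d$ in the explicit bound of Theorem 4(a) brings back a lower bound exponential in $\sqrt d$.

Two questions remain open. One is the exact exponent, within the additive gap left in Section 3.3. The other is whether $d^{\Omega(p)}$ transitions are needed when realizability is exact and there are only two actions. Theorem 4 treats these two restrictions separately.

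## 5 Conclusion

For classical DP, the ability to represent the solution does not make it learnable. For soft DP of any fixed order $p$ it does, when the representation is linear. One matrix form of Q-learning, choosing actions by the derivatives of the generalized mean, attains the soft value in polynomial time under arbitrary stochastic dynamics. The worst-case price is $d^{\,p/2+O(1)}$ transitions, and no algorithm can avoid this growth with $p$.

## Appendix

***Proof* for Fact 2:** By Hölder's inequality,
$$\frac1n\sum_a\Big[\frac{u_a}{M_p(u)}\Big]^{p-1}f_a\le\Big(\frac1n\sum_a\Big[\frac{u_a}{M_p(u)}\Big]^{p}\Big)^{1-1/p}M_p(f)=M_p(f).$$
Substitution gives equality when $f$ is proportional to $u$. Taking every $f_a=1$ gives the last claim.

***Proof* for Fact 3:** The arithmetic–geometric mean inequality with weights $1/q$ and $\kappa$ gives
$$\frac1q\cdot\frac{f^q}{u^{q-1}}+\kappa\,\sigma^qu\ge\sigma^{q-1}f,$$
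with equality when $f=\sigma u$. Add $\kappa(1-\sigma^q)u$ to both sides. The last two claims are the case $\sigma=1$.

***Proof* for Fact 4:** Let $W=M_p(u)$. The numbers $\nu_a=w_a(u)u_a/W=\frac1n(u_a/W)^p$ sum to $1$. Since $q\ge p$, Jensen's inequality gives
$$\sum_a\nu_a\Big(\frac{f_a}{u_a}\Big)^q\ge\Big[\sum_a\nu_a\Big(\frac{f_a}{u_a}\Big)^p\Big]^{q/p}=\Big(\frac{M_p(f)}{W}\Big)^q .$$
Therefore
$$\sum_aw_a(u)G(f_a,u_a)=W\Big[\frac1q\sum_a\nu_a\Big(\frac{f_a}{u_a}\Big)^q+\kappa\Big]\ge G\big(M_p(f),W\big).$$

***Proof* for Fact 5:** There are $s^{\lceil p\rceil}$ polynomials of degree less than $\lceil p\rceil$ over the field with $s$ elements. Let $v_j\in\Re^{s^2}$ be the indicator of the graph of the $j$-th polynomial, divided by $\sqrt s$. Two distinct polynomials agree at fewer than $p$ points. So the $v_j$ are unit vectors with $0\le v_j\cdot v_k\le\mu$ for $j\ne k$. Take $e_j=(\sqrt\mu,\sqrt{1-\mu}\,v_j)$.

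***Proof* for Fact 6:** Couple the runs on all the tasks by using the same randomness for the learner and for the simulator, and fix that randomness. The run on the null task samples from at most $n$ of the sets $E_k$, and outputs some policy. For every other $k$, the run on task $k$ is identical and outputs the same policy. That policy has return at least $v$ in at most $1/v$ tasks. So the learner succeeds on at most $n+1/v$ tasks. Averaging over the randomness and over $k$ proves the claim.
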